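# Deformation Stability of Spectral Filters Depends on the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability theory of geometric scattering rests on bounds for the commutator of a spectral filter with a diffeomorphism. A spectral filter is a function of one variable that can be used on any manifold, so one may hope that its stability is a property of this function alone. We show that it is not. We construct an explicit Lipschitz band-pass filter whose dilates are uniformly stable on the circle, but whose stability constant at frequency $R$ is at least of order $\log\log R$ on every compact manifold of dimension two or more, even for volume-preserving deformations. The same happens for an isometric geometric wavelet transform. We then prove that this loss is the largest possible. If the dilates of a band-pass filter are uniformly stable to $C^1$ deformations on one compact manifold, then they are uniformly stable on the circle, and their constants are $O(\log\log R)$ on every other compact manifold.

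## 1 Introduction

A useful representation of a signal should change little when the signal is slightly deformed. Mallat (2012) proved an estimate of this kind for the scattering transform, a model of convolutional networks built from wavelets and absolute values. Since the absolute value commutes with every deformation, the main step is to show that the filters almost commute with small deformations, uniformly over all scales. Nicola and Trapasso (2022) studied the regularity that the deformation needs, and Getter and Trapasso (2026) studied the role of the shape of the frequency channels.

Perlmutter, Wolf and Hirn (2018) carried this construction to compact manifolds by using functions of the Laplace-Beltrami operator as filters. Their Theorems 5.1 and 5.2 bound the commutator of one such filter with a diffeomorphism, the first on all compact manifolds and the second on two-point homogeneous ones. For a wavelet at frequency $R$, both bounds grow like a power of $R$. Later work treats bandlimited signals (Perlmutter et al., 2020; Chua and Yang, 2024) and general measure spaces (Chew et al., 2022). Sufficient conditions on the frequency response have been given for graphs (Levie et al., 2019; Gama et al., 2020) and for manifolds (Wang et al., 2021). The best conceivable improvement of the two theorems would be a condition on the filter that decides, for all manifolds at once, whether its dilates are uniformly stable.

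On the line, the underlying question is which multipliers $F(D)$ have bounded commutators with all Lipschitz functions. It suffices that $F$ be operator Lipschitz (see Aleksandrov and Peller, 2016), a condition that involves no geometry. This condition is not necessary, since $F(\xi)=|\xi|$ has bounded commutators (Calderón, 1965) without being operator Lipschitz (McIntosh, 1971). The closest result to ours is due to Frank (2026, Section 4). With a construction related to Riesz products, he shows that the two Lipschitz constants do not control the commutator. That failure already occurs on the line, so it does not distinguish one domain from another. We know of no earlier filter whose dilates are stable on one compact manifold and unstable on another.

In this paper, we construct such a filter and determine exactly how large the discrepancy can be. Section 2 defines the stability constants. In Section 3, we build a filter on a curved Cantor set and prove that it is stable on the circle. In Section 4, we show that it loses a factor $\log\log R$ on every manifold of dimension at least two, so no criterion independent of the manifold exists. The ball multiplier exhibits a similar change between dimensions one and two (Fefferman, 1971), although here the change occurs in $L^2$. In Section 5, we prove that no band-pass filter that is stable on some manifold can lose more than $\log\log R$ on another.

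### 1.1 Notation

A manifold $\mathcal M$ is always smooth, compact, connected, without boundary, and isometrically embedded in some $\mathbb R^n$. Its dimension is $d$, its geodesic distance is $r$, and its Laplace-Beltrami operator is $\Delta$. The unit circle is $\mathbb T$. We write $T_\eta=\eta(-\Delta)$ and $V_\zeta f=f\circ\zeta^{-1}$, and we set
$$\eta_j(\lambda)=\eta(2^j\lambda),\qquad R=2^{-j/2}.$$
Thus $\log|j|$ is comparable to $\log\log R$ as $j\to-\infty$.

Vector fields are smooth and real, and act on functions by differentiation. For a diffeomorphism $\zeta$, we let $\|\zeta\|_{C^1}$ be the $C^1(\mathcal M;\mathbb R^n)$ norm of $x\mapsto\zeta(x)-x$. Unmarked norms are Hilbert space norms or operator norms. On the line and the circle, $D=-i\,d/dx$. For a periodic function $b$, we write $\mathbb E\,b$ for its mean and $\widehat b(\sigma)=\mathbb E(b(t)e^{-i\sigma t})$. Positive constants $c,C$ may depend on the manifold and the filter, but never on the scale or the deformation.

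## 2 Problem Setup

Perlmutter et al. (2018) measure a deformation by its metric distortion
$$A_1(\zeta)=\sup_{x\ne y}\left|\frac{r(\zeta(x),\zeta(y))}{r(x,y)}-1\right|,$$
by its volume distortion $A_2(\zeta)=\||\det D\zeta|-1\|_\infty\|\det D\zeta^{-1}\|_\infty$, and by its uniform distance $A_3(\zeta)$ to the isometry group. We also use the $C^1$ distance to that group,
$$A_4(\zeta)=\inf\{\|\zeta_2\|_{C^1}:\ \zeta=\zeta_1\circ\zeta_2,\ \zeta_1\in\mathrm{Isom}(\mathcal M)\}.$$
When $A_4$ is small, $A_1+A_2+A_3\le CA_4\le C\|\zeta\|_{C^1}$. A lower bound in terms of $\|\zeta\|_{C^1}$ is therefore a lower bound in terms of all four quantities.

For a compactly supported spectral function $\eta$, define the *stability constant*
$$\kappa(\eta,\mathcal M)=\sup\{\|[T_\eta,X]\|:\ X\text{ a vector field},\ \|X\|_{C^1}\le1\}.$$
The next lemma, proved in Appendix A, shows that $\kappa$ is comparable to the best constant in a commutator bound for small deformations.

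**Lemma 2.1.** *There are $\varepsilon_0,C>0$, depending only on $\mathcal M$, such that the following hold.*

1. *If $A_4(\zeta)<\varepsilon_0$, then $\|[T_\eta,V_\zeta]\|\le C\kappa(\eta,\mathcal M)A_4(\zeta)$.*
2. *If $\zeta_s$ is the flow of $X\neq0$, then*
$$\liminf_{s\downarrow0}\frac{\|[T_\eta,V_{\zeta_s}]\|}{\|\zeta_s\|_{C^1}}\ge\frac{\|[T_\eta,X]\|}{\|X\|_{C^1}}.$$
3. *If $\mathcal M=\mathbb T$, then $\|[T_\eta,V_\zeta]\|\le C(\kappa(\eta,\mathbb T)+\|\eta\|_\infty)A_1(\zeta)$ for every $\zeta$.*

**Definition 1.** A *band-pass filter* is a real continuous function $\eta$ with compact support in $(0,\infty)$. It is *stable on $\mathcal M$* if $\sup_{j\in\mathbb Z}\kappa(\eta_j,\mathcal M)<\infty$.

We ask whether a filter that is stable on one manifold must be stable on another and, if not, how fast its constants can grow there.

## 3 Spectral Filters on the Circle

For a bounded, uniformly continuous function $F$ on $\mathbb R$, let
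$$\|F\|_{\mathcal C}=\sup\{\|[F(D),b]\|_{L^2(\mathbb R)\to L^2(\mathbb R)}:\ b\text{ real and bounded},\ \mathrm{Lip}(b)\le1\}.$$
This seminorm is invariant under translations and reflections of $F$. If $F\in H^2(\mathbb R)$ and $\check F$ is the convolution kernel of $F(D)$, then Young's inequality, Cauchy-Schwarz and Plancherel's theorem give
$$\|F\|_{\mathcal C}\le\int|t\check F(t)|\,dt\le C(\|F'\|\,\|F''\|)^{1/2}.\tag{1}$$

The following proposition shows that the circle has the largest class of stable filters. Its proof, in Appendix B, uses standard transference ideas (de Leeuw, 1965; Kenig et al., 1982).

**Proposition 3.1.** *Let $\eta$ be real, continuous and compactly supported on $[0,\infty)$, and let $F(\xi)=\eta(\xi^2)$.*

1. *If $\|F\|_{\mathcal C}<\infty$, then $\sup_j\kappa(\eta_j,\mathbb T)<\infty$.*
2. *If $\eta$ is a band-pass filter that is stable on some manifold, then $\|F\|_{\mathcal C}<\infty$.*

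### 3.1 A Filter on a Curved Cantor Set

Let $\delta_k=2^{-3^{k+1}}$ for $k\ge0$, so that $\delta_{k+1}=\delta_k^3$. For a binary word $w=(w_1,\dots,w_k)$ of length $|w|=k\ge0$, set
$$s_w=1+\sum_{l=1}^kw_l\delta_l,\qquad c_w=\sqrt{1+s_w^2}.$$
The two children of $w$ are $w0$ and $w1$. Note that $c_{w0}=c_w$, and let $\gamma_w=c_{w1}-c_{w0}$.

All $s_w$ lie in $[1,1.01]$. There the function $\sqrt{1+s^2}$ has first derivative in $[0.7,1]$ and second derivative at least $1/3$. Distinct words $w,w'$ of length $k-1$ satisfy $|s_w-s_{w'}|\ge\delta_{k-1}$. Hence
$$0.7\,\delta_k\le\gamma_w\le\delta_k,\qquad|\gamma_w-\gamma_{w'}|\ge\tfrac13\delta_{k-1}\delta_k>\delta_k^2.\tag{2}$$
Thus the gaps $\gamma_w$ in one generation are all different, whereas the gaps $s_{w1}-s_{w0}$ are all equal.

Fix $\psi\in C_c^\infty((-\frac12,\frac12))$ with $0\le\psi\le1$ and $\psi=1$ on $[-\frac14,\frac14]$. Define
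$$F_w(\xi)=\delta_k\,\psi\Big(\frac{\xi-c_{w1}}{\delta_k}\Big)\quad\text{for }|w|=k-1,$$
and
$$F^\star=\sum_{k\ge1}(-1)^k\sum_{|w|=k-1}F_w,\qquad\eta^\star(\lambda)=F^\star(\sqrt\lambda).$$

For $i=0,1$, the function $F_w$ is constant within distance $\delta_k/5$ of $c_{wi}$. Its value there is $0$ for $i=0$ and $\delta_k$ for $i=1$. Moreover, if $w'$ begins with $wi$, then $c_{w'}$ and the support of $F_{w'}$ lie within $2\delta_{k+1}$ of $c_{wi}$. It follows that the derivatives $F_w'$ have disjoint supports, and that
$$F^\star(c_w)=\sum_{l=1}^{|w|}(-1)^lw_l\delta_l.\tag{3}$$
In particular, $\eta^\star$ is a Lipschitz band-pass filter supported in $[2,2.1]$.

**Theorem 3.2.** *We have $\|F^\star\|_{\mathcal C}<\infty$. Consequently, $\eta^\star$ is stable on the circle, and*
$$\|[T_{\eta_j^\star},V_\zeta]\|\le CA_1(\zeta),\qquad\forall\,j\in\mathbb Z,\ \zeta\in\mathrm{Diff}(\mathbb T).$$

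The second assertion follows from the first, Proposition 3.1 and Lemma 2.1, because $\eta^\star(\xi^2)=F^\star(\xi)+F^\star(-\xi)$. We prove the first in Appendix C. A deformation couples the frequencies $c_{w0}$ and $c_{w1}$ through its local Fourier coefficient at $\gamma_w$. By (2), these coefficients are square summable over a whole generation. Two telescoping inequalities then sum the generations without loss.

## 4 Instability in Higher Dimensions

In the plane, $c_w$ is the length of the frequency vector $(s_w,1)$. The gaps between these vectors are equal within each generation, so a single shear can couple all pairs of siblings at once.

**Theorem 4.1.** *Let $d\ge2$. For every sufficiently negative $j$, there is a divergence-free vector field $X\ne0$ on $\mathcal M$ such that*
$$\|[T_{\eta_j^\star},X]\|\ge c\log|j|\,\|X\|_{C^1}.$$
*In particular, $\eta^\star$ is not stable on $\mathcal M$. For each such $j$, there are volume-preserving diffeomorphisms $\zeta\neq\mathrm{id}$, arbitrarily close to the identity, with*
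$$\|[T_{\eta^\star_j},V_\zeta]\|\ge \tfrac c2\log|j|\,\|\zeta\|_{C^1}.$$

The proof uses two lemmas, proved in Appendices D and E. The first produces the profile of the shear. Like the construction of Frank (2026), it is based on Riesz products.

**Lemma 4.2.** *For every $N\ge1$, there is a smooth real function $b$ of period $2\pi/\delta_N$, with $\mathbb E\,b=0$ and $|b'|\le1$, such that*
$$\Big|2^{-N}\sum_{|w|=|w'|=N}\big(F^\star(c_{w'})-F^\star(c_w)\big)\,\widehat b(s_{w'}-s_w)\Big|\ge cN-C.$$

The second lemma moves plane waves to a manifold of any dimension. Choose local coordinates $y$ in which the metric is Euclidean at $y=0$ and the volume measure is $dy$. One obtains them from normal coordinates by replacing $y_1$ with the integral of the volume density in $y_1$. Fix a real smooth function $\chi_0$, supported in the open unit ball, with $\|\chi_0\|=1$. For large $R$, let
$$\omega_\xi(y)=R^{d/4}\chi_0(R^{1/2}y)e^{iR\xi\cdot y},\qquad \xi\in\mathbb R^d.$$

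**Lemma 4.3.** *Let $\eta$ be a band-pass filter. Let $b$ be smooth and real, of period $P\ge1$, with $\mathbb E\,b=0$ and $|b'|\le1$. Suppose that $X=R^{-1}b(Ry_1)\partial_{y_\nu}$ for $|y|\le R^{-1/2}$. Let $\xi,\xi'$ lie in a fixed bounded set, with $\xi'-\xi=(\sigma,0,\dots,0)$ and $\sigma\in(2\pi/P)\mathbb Z$. Then*
$$\langle\omega_\xi,\omega_{\xi'}\rangle=\mathbf 1_{\sigma=0}+O(PR^{-1/2}),$$
$$\langle[T_{\eta_j},X]\omega_\xi,\omega_{\xi'}\rangle=i\xi_\nu\big(\eta(|\xi'|^2)-\eta(|\xi|^2)\big)\widehat b(\sigma)+\mathrm{err}.$$
*For fixed $P$, the error tends to zero as $R\to\infty$. If $\eta$ is Lipschitz, it is $O(P^2R^{-1/2})$, uniformly in $b$ and $P$.*

*Proof of Theorem 4.1.* Let $N$ be the largest integer with $\delta_N^{-6}\le R$. Then $N\ge c\log|j|$ for large $R$. Take $b$ from Lemma 4.2 and let $P=2\pi/\delta_N$. We have $|b|\le P$, and $b$ has a periodic primitive $B$ with $|B|\le P^2$.

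Fix a smooth cutoff $\chi_1$, supported in the coordinate patch and equal to one near $0$. Set
$$\Sigma(y)=R^{-2}B(Ry_1)\chi_1(y),\qquad X=(\partial_{y_1}\Sigma)\partial_{y_2}-(\partial_{y_2}\Sigma)\partial_{y_1}.$$
This field is divergence-free because the volume measure is $dy$. It satisfies $\|X\|_{C^1}\le C$ because $P\le R$. Near $0$ it equals $R^{-1}b(Ry_1)\partial_{y_2}$.

Let
$$f=2^{-N/2}\sum_{|w|=N}\omega_{(s_w,1,0,\dots,0)}.$$
Apply Lemma 4.3 with $\nu=2$, noting that $\eta^\star(1+s_w^2)=F^\star(c_w)$. The total errors are $O(2^NP^2R^{-1/2})=O(2^N\delta_N)=o(1)$. Hence $\|f\|=1+o(1)$, and Lemma 4.2 gives
$$|\langle[T_{\eta_j^\star},X]f,f\rangle|\ge cN-C.$$
This proves the first claim. The flow of $X$ preserves volume, so the last claim follows from Lemma 2.1. ∎

**Remark 4.4.** Replacing $(-1)^k$ by $(-1)^k/k$ in the definition of $F^\star$ gives a $C^1$ filter. Appendix C applies unchanged, and Appendix D gives $c\log N-C$ in place of $cN-C$. So there is also a $C^1$ filter that is stable on the circle and on no manifold of higher dimension.

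### 4.1 Geometric Wavelets

A nonincreasing low-pass filter $g\ge0$ generates the wavelet $h(\lambda)=[g(\lambda/2)^2-g(\lambda)^2]^{1/2}$ and the transform
$$\mathcal W_Jf=\{T_{g_J}f,\ T_{h_j}f:\ j\le J\}.$$
As in Perlmutter et al. (2020), we do not normalize by eigenvalue multiplicities. If $g$ is continuous, $g(0)=1$ and $g$ vanishes at infinity, then $\mathcal W_J$ is an isometry. The following corollary is proved in Appendix F.

**Corollary 4.5.** *There is a Lipschitz, nonincreasing, compactly supported low-pass filter $g$ such that, on the circle,*
$$\|[\mathcal W_J,V_\zeta]\|\le CA_1(\zeta),\qquad\forall\,J\in\mathbb Z,\ \zeta\in\mathrm{Diff}(\mathbb T),$$
*while on every manifold with $d\ge2$ the conclusions of Theorem 4.1 hold for its wavelet $h$.*

The circle and the sphere $S^2$ are both two-point homogeneous. The two behaviors therefore occur within the setting of Theorem 5.2 of Perlmutter et al. (2018).

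## 5 Transferring Stability Between Manifolds

We now show that no filter exhibits a larger discrepancy than $\eta^\star$.

**Theorem 5.1.** *Let $\eta$ be a band-pass filter that is stable on some manifold. Then, on every manifold $\mathcal M$,*
$$\kappa(\eta_j,\mathcal M)\le C\log|j|,\qquad\forall\,j\le-2.$$
*In particular, as $j\to-\infty$, the constant $\kappa(\eta^\star_j,\mathcal M)$ is comparable to $\log|j|$ whenever $d\ge2$.*

The proof rests on two lemmas. The first extends the transference principle of Calderón (1968) to an operator whose time translates almost commute. It is proved in Appendix G. For a self-adjoint operator $H$, we write $B(t)=e^{itH}Be^{-itH}$.

**Lemma 5.2.** *Let $H$ and $B$ be bounded self-adjoint operators on a Hilbert space, and let $R$ be sufficiently large. Suppose that*
$$\|B\|\le R,\qquad\|[H,B]\|\le1,\qquad\|[B(t),B]\|\le(1+|t|)\log^2R\quad\text{for }|t|\le R.\tag{4}$$
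*Then, with an absolute constant $C$, every $F\in C_c(\mathbb R)$ satisfies*
$$\|[F(H),B]\|\le C(\|F\|_{\mathcal C}+\|F\|_\infty)\log\log R.$$

To apply the lemma, put $\hbar=1/R$. Let $\Psi$ be the algebra of semiclassical pseudodifferential operators on $\mathcal M$ of order $0$ in $\hbar$ and order $-\infty$ in the frequency variable. We use the following standard facts (see Zworski, 2012, Chapters 11, 14 and 15).

- **(S1)** If $p\in C_c^\infty(\mathbb R)$, then $p(-\hbar^2\Delta)\in\Psi$. The algebra $\Psi$ is closed under adjoints. Let $P\in\Psi$, and let $Q$ be an element of $\Psi$, a fixed smooth function, or $\hbar$ times a fixed vector field. Then $PQ$, $QP$ and $\hbar^{-1}[P,Q]$ lie in $\Psi$, uniformly for $P$ in bounded sets.
- **(S2)** Each element of $\Psi$ has a kernel bounded by $C\hbar^{-d}(1+r(x,y)/\hbar)^{-d-2}$.
- **(S3)** (Egorov's theorem.) Let $H=p(-\hbar^2\Delta)$ with $p\in C_c^\infty(\mathbb R)$ real, and let $P\in\Psi$. For $|t|\le R$, the operator $P(t)$ is within $O(\hbar)$ in norm of a bounded subset of $\Psi$.

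By (S2) and Schur's test, each $P\in\Psi$ satisfies
$$\|P\|\le C,\qquad\|[P,b]\|\le C\hbar\|b\|_{C^1}.\tag{5}$$
The second lemma is proved in Appendix H.

**Lemma 5.3.** *Let $H$ be as in (S3). There is $c>0$ such that (4) holds for $B=cRb$ whenever $b$ is real and $\|b\|_{C^1}\le1$. For each self-adjoint $P\in\Psi$, there is $c>0$ such that (4) holds for $B=cRP$.*

*Proof of Theorem 5.1.* Each $T_{\eta_j}$ has a smooth kernel, so each constant is finite and we may assume that $R$ is large. By Proposition 3.1, $F(\xi)=\eta(\xi^2)$ satisfies $\|F\|_{\mathcal C}<\infty$.

Choose real $\chi,p\in C_c^\infty((0,\infty))$ with $\chi=1$ on the support of $\eta$ and $p(\lambda)=\sqrt\lambda$ on the support of $\chi$. Set $H=p(-\hbar^2\Delta)$, $Q=\chi(-\hbar^2\Delta)$ and $T=T_{\eta_j}$. Then $T=F(H)Q=TQ$. Lemmas 5.2 and 5.3, together with (S1) and (5), give
$$\|[T,b]\|+\|[T,P]\|\le C\hbar\log\log R\tag{6}$$
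for real $b$ with $\|b\|_{C^1}\le1$ and for each fixed $P\in\Psi$. Here we have split $P$ into its self-adjoint and skew-adjoint parts.

Let $x_1,\dots,x_n$ be the ambient coordinates. Every vector field can be written as $X=\sum_i(Xx_i)\nabla x_i$. It therefore suffices to treat $X=bZ$, where $Z$ is a fixed vector field and $\|b\|_{C^1}\le1$. By (S1) and (5),
$$\|[Q,b]Z\|=\|[QZ,b]-Q(Zb)\|\le C,\qquad\|[Q,Z]\|\le C.\tag{7}$$
Since $T=TQ=QT$,
$$[T,bZ]=[T,b]QZ+T[Q,b]Z+b[T,ZQ]+bT[Q,Z].$$
Both $\hbar QZ$ and $\hbar ZQ$ belong to $\Psi$. Thus (6) and (7) bound each term by $C\log\log R$. The final assertion follows from Theorems 3.2 and 4.1. ∎

## 6 Conclusion

The commutator bounds for geometric scattering cannot be sharpened to a characterization of stable filters that is independent of the manifold. A wavelet transform can be uniformly stable on the circle and unstable on every surface. The discrepancy grows slowly: stability on any one manifold implies stability on every other up to a factor $\log\log R$, and this factor is attained on every manifold of dimension at least two.

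Our lower bounds concern the filters and the wavelet transform, and we make no claim about the averaged scattering coefficients. In dimensions $d\ge2$, our upper bound measures deformations by $A_4$ rather than $A_1$. We also leave open whether some filter is stable in dimension two and unstable in dimension three.

## A Proof of Lemma 2.1

Write $T=T_\eta$. Isometries act unitarily and commute with $T$, so for part 1 we may assume that $\|\zeta\|_{C^1}<\varepsilon_0$. Let $\pi$ be the nearest-point projection onto $\mathcal M$, and put $\zeta_s(x)=\pi(x+s(\zeta(x)-x))$ for $0\le s\le1$. For small $\varepsilon_0$ these maps are diffeomorphisms, and $X_s=\dot\zeta_s\circ\zeta_s^{-1}$ satisfies $\|X_s\|_{C^1}\le C\|\zeta\|_{C^1}$.

The operators $V_s=V_{\zeta_s}$ and their inverses are uniformly bounded. On smooth functions, $\dot V_s=-X_sV_s$, so
$$\frac d{ds}\big(V_s^{-1}TV_s\big)=-V_s^{-1}[T,X_s]V_s.$$
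Integration proves part 1.

For part 2, observe that $s^{-1}[T,V_{\zeta_s}]f\to-[T,X]f$ for smooth $f$, and that $s^{-1}\|\zeta_s\|_{C^1}\to\|X\|_{C^1}$.

For part 3, compose $\zeta$ with an isometry so that it preserves orientation and fixes a point. It then lifts to $x+\tau(x)$, with $|\tau'|\le A_1(\zeta)$ and $|\tau|\le2\pi A_1(\zeta)$. Hence $A_4\le CA_1$, and part 1 applies when $A_1$ is small. Otherwise, use $\|V_\zeta\|\le(1+A_1(\zeta))^{1/2}\le CA_1(\zeta)$. ∎

## B Proof of Proposition 3.1

Let $b$ be smooth and $P$-periodic, and let $G$ be bounded and uniformly continuous. The Fourier transform decomposes $[G(D),b]$ as a direct integral, over $\vartheta$, of the matrices
$$\Big((G(s')-G(s))\,\widehat b(s'-s)\Big)_{s',s\in\vartheta+(2\pi/P)\mathbb Z}.$$
These matrices are norm continuous in $\vartheta$, so the supremum of their norms is $\|[G(D),b]\|$. Taking $\vartheta=0$ shows that the commutator on $L^2(\mathbb R/P\mathbb Z)$ has norm at most $\|G\|_{\mathcal C}\|b'\|_\infty$.

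For part 1, rescale the circle to have length $2\pi R$. We must then bound $[F(D),b]D$ for periodic $b$ with $|b'|\le1$, uniformly in the period. Choose $\chi\in C_c^\infty(\mathbb R)$ equal to one on the support of $F$. Then
$$[F(D),b]=[F(D),b]\chi(D)+F(D)[\chi(D),b],\tag{8}$$
$$[\chi(D),b]D=[\chi(D)D,b]+i\chi(D)b'.\tag{9}$$
Multiply (8) on the right by $D$. The required bound follows from (9) and (1).

For part 2, let $b$ be smooth and $P$-periodic, with mean zero and $|b'|\le1$. On the manifold where $\eta$ is stable, use the coordinates and the cutoff $\chi_1$ of Section 4, and set $X=\chi_1(y)R^{-1}b(Ry_1)\partial_{y_1}$. Then $\|X\|_{C^1}\le C$ for $R\ge P$.

Apply Lemma 4.3 to finitely many frequencies $(s,0,\dots,0)$, with $s\in\vartheta+(2\pi/P)\mathbb Z$, and let $j\to-\infty$. Every finite section of the matrix
$$\big(s\,(F(s')-F(s))\,\widehat b(s'-s)\big)_{s',s}$$
then has norm at most $C$, independently of $b$, $P$ and $\vartheta$. Thus $\|[F(D),b]D\|\le C$ on the line. We may now take $\chi$ to vanish near zero, so that $\chi(\xi)/\xi$ is bounded. Then (8) gives $\|[F(D),b]\|\le C$.

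Constants do not affect the commutator. Every bounded 1-Lipschitz function is a bounded pointwise limit of smooth periodic 1-Lipschitz functions, and the commutators converge strongly. Hence $\|F\|_{\mathcal C}\le C$. ∎

## C Proof of Theorem 3.2

Let $b$ be real and bounded with $|b'|\le1$, and let $u\in L^2(\mathbb R)$ with $\|u\|=1$. We prove that
$$\sum_w|\langle[F_w(D),b]u,u\rangle|\le C.\tag{10}$$
This suffices, because the series for $F^\star$ converges uniformly and $[F^\star(D),b]$ is skew-adjoint. Step 3 below follows the Bellman function approach to Carleson embedding (see Nazarov et al., 1999).

**Step 1: a local decomposition of $u$.** Fix a real even Schwartz function $\phi$ with $\|\phi\|=1$, whose Fourier transform is positive on $(-\frac12,\frac12)$ and zero elsewhere. Put
$$\rho_k=\delta_k^2,\qquad\phi_k(x)=\rho_k^{1/2}\phi(\rho_kx),\qquad K_k=\phi_k^2.$$
Then $K_k$ is a probability density. Its Fourier transform is $m(\xi/\rho_k)$, where $m$ is smooth and even, $m(0)=1$, $0<m\le1$ on $(-1,1)$, and $m=0$ elsewhere.

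For $|w|=k\ge1$, define the unit vector
$$e_{w,x}(y)=\phi_k(y-x)e^{ic_w(y-x)}.$$
Set $u_\emptyset=u$. Recursively, for $|w|=k-1$ and $i=0,1$, define
$$f_{w,x}(y)=\phi_k(y-x)u_w(y),\qquad u_{wi}(x)=\langle f_{w,x},e_{wi,x}\rangle.$$
Equivalently, $u_{wi}=m((D-c_{wi})/\rho_k)u_w$. Since $\gamma_w>\rho_k$, the vectors $e_{w0,x}$ and $e_{w1,x}$ are orthogonal. We therefore have an orthogonal decomposition
$$f_{w,x}=u_{w0}(x)e_{w0,x}+u_{w1}(x)e_{w1,x}+z_{w,x}.\tag{11}$$

By (2), the functions $e^{i\gamma_w(y-x)}$, $|w|=k-1$, are orthonormal for the measure $K_k(y-x)\,dy$. For every bounded $\beta$, Bessel's inequality gives
$$\sum_{|w|=k-1}|\langle\beta e_{w0,x},e_{w1,x}\rangle|^2\le\int|\beta(y)|^2K_k(y-x)\,dy.\tag{12}$$
This is the only use of the separation of the gaps.

**Step 2: a bound involving only the signal.** Define the following functions of $x$:
$$\mu_k=\sum_{|w|=k}|u_w|^2,\qquad\ell_k=\sum_{|w|=k-1}\|z_{w,x}\|^2,\qquad Y_k=\sum_{|w|=k-1}|u_{w0}u_{w1}|^2.$$
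Let $E_k=\ell_k+Y_k/\mu_k$, with $0/0=0$. We claim that
$$\int\mu_k\le1,\qquad\sum_{k\ge1}\int E_k\le2.\tag{13}$$
By (11), $\ell_k=K_k*\mu_{k-1}-\mu_k$. Integrating and summing gives $\int\mu_k\le1$ and $\sum_k\int\ell_k\le1$.

Next let $q_k=(\sum_{|w|=k}|u_w|^4)^{1/2}$. By (11), $|u_{w0}|^2+|u_{w1}|^2\le K_k*|u_w|^2$. Taking $\ell^2$ norms over $|w|=k-1$ and using Minkowski's inequality, we obtain
$$(q_k^2+2Y_k)^{1/2}\le K_k*q_{k-1}.$$
Both $q_k$ and $(q_k^2+2Y_k)^{1/2}$ are at most $\mu_k$, so their difference is at least $Y_k/\mu_k$. Hence $Y_k/\mu_k\le K_k*q_{k-1}-q_k$. Since $\int q_0=1$, integrating and summing proves (13).

**Step 3: a weighted bound for the deformation.** Let $b_0=b$, $b_k=K_k*b_{k-1}$ and $a_k=b_k'$, so that $|a_k|\le1$. Consider the local variance
$$v_k(x)=\int|a_{k-1}(y)-a_k(x)|^2K_k(y-x)\,dy=(K_k*a_{k-1}^2)(x)-a_k(x)^2.$$
We claim that
$$\sum_{k\ge1}\int v_k\mu_k\le98.\tag{14}$$

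Fix $x$ and insert (11) into the identity
$$K_k*(a_{k-1}^2\mu_{k-1})(x)=\sum_{|w|=k-1}\langle a_{k-1}^2f_{w,x},f_{w,x}\rangle.$$
The diagonal terms involving the vectors $e_{wi,x}$ sum to $(a_k^2+v_k)\mu_k$. The diagonal terms involving $z_{w,x}$ are nonnegative. In the cross terms, orthogonality lets us replace $a_{k-1}^2$ by $\beta=a_{k-1}^2-a_k(x)^2$, which satisfies
$$\|\beta e_{wi,x}\|^2=\int|\beta(y)|^2K_k(y-x)\,dy\le4v_k.$$
By (12) and Cauchy-Schwarz, the cross terms have total absolute value at most
$$4\sqrt{v_k}\big(\sqrt{Y_k}+\sqrt{2\mu_k\ell_k}\big)\le4\sqrt{3v_k\mu_kE_k}\le\tfrac12v_k\mu_k+24E_k.$$
Therefore
$$\tfrac12v_k\mu_k\le K_k*(a_{k-1}^2\mu_{k-1})-a_k^2\mu_k+24E_k.$$
Integrating, summing and using (13) proves (14).

**Step 4: localization of the commutator.** For $|w|=k-1$, let $B_w=[F_w(D),b_{k-1}]$. By (1), $\|B_w\|\le C$. We claim that
$$|\langle[F_w(D),b]u,u\rangle|\le C\int|\langle B_wf_{w,x},f_{w,x}\rangle|\,dx+C\delta_{k-1}.\tag{15}$$
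We make three replacements, of which the first two are needed only for $k\ge2$.

First, $\|b-b_{k-1}\|_\infty\le C/\rho_{k-1}$ and $\|F_w\|_\infty=\delta_k$. Replacing $b$ by $b_{k-1}$ therefore costs at most $C\delta_k/\rho_{k-1}=C\delta_{k-1}$.

Second, we replace $u$ by $u_w$. Writing $w|l$ for the first $l$ letters of $w$, we have $u_w=m_w(D)u$, where
$$m_w(\xi)=\prod_{l=1}^{k-1}m\Big(\frac{\xi-c_{w|l}}{\rho_l}\Big),\qquad\mathrm{Lip}(m_w)\le\frac C{\rho_{k-1}}.$$
Since $|c_w-c_{w|l}|\le2\delta_l\rho_l$, the number $\tau_w=m_w(c_w)$ satisfies
$$1\ge\tau_w\ge\prod_{l\ge1}\ \min_{|\xi|\le2\delta_l}m(\xi)>0.$$
We can write $u_w-\tau_wu=(D-c_w)\tilde u$ with $\|\tilde u\|\le C/\rho_{k-1}$. Moreover,
$$B_w(D-c_w)=[F_w(D)(D-c_w),b_{k-1}]+iF_w(D)a_{k-1}$$
has norm at most $C\delta_k$, by (1). Thus $\|B_w(u_w-\tau_wu)\|\le C\delta_{k-1}$. Since $B_w$ is skew-adjoint,
$$\langle B_wu_w,u_w\rangle=\tau_w^2\langle B_wu,u\rangle+O(\delta_{k-1}).$$

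Third, passing from $\langle B_wu_w,u_w\rangle$ to $\int\langle B_wf_{w,x},f_{w,x}\rangle\,dx$ multiplies the kernel of $B_w$ by
$$(\phi_k*\phi_k)(y-y')=1+O(\rho_k|y-y'|).$$
The error is at most $C\rho_k\int t^2|\check F_w(t)|\,dt\le C\rho_k/\delta_k=C\delta_k$. This proves (15).

**Step 5: the local estimate.** Fix $x$ and omit it from the subscripts. Let $\alpha=a_{k-1}-a_k(x)$. For a child $w'\in\{w0,w1\}$, define
$$G_{w'}(\xi)=\frac{F_w(\xi)-F_w(c_{w'})}{\xi-c_{w'}}.$$
This function vanishes within $\delta_k/5$ of $c_{w'}$. In the variable $t=(\xi-c_{w'})/\delta_k$, it equals $\psi(t-\gamma_w/\delta_k)/t$ or $(\psi(t)-1)/t$. Hence, by (1) and (2),
$$\|G_{w'}\|_\infty\le C,\qquad\mathrm{Lip}(G_{w'})+\|G_{w'}\|_{\mathcal C}\le C/\delta_k.$$

On the Fourier support of $e_{w'}$, the function $F_w$ is constant and $G_{w'}$ vanishes. It follows that $\langle B_we_{w'},e_{w'}\rangle=0$, and that
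$$B_we_{w'}=G_{w'}(D)(D-c_{w'})(b_{k-1}e_{w'})=-iG_{w'}(D)(\alpha e_{w'})+[G_{w'}(D),b_{k-1}](D-c_{w'})e_{w'}.$$
The last term has norm at most $C\rho_k/\delta_k=C\delta_k$. Also $\|\alpha e_{w'}\|^2=v_k\le1$, and $G_{w0}(D)e_{w1}$ differs from $G_{w0}(c_{w1})e_{w1}$ by at most $C\delta_k$ in norm. Therefore
$$\|B_we_{w'}\|\le C\sqrt{v_k}+C\delta_k,\qquad|\langle B_we_{w0},e_{w1}\rangle|\le C|\langle\alpha e_{w0},e_{w1}\rangle|+C\delta_k.$$

Expand $f_w$ by (11), use the skew-adjointness of $B_w$, and apply (12) with $\beta=\alpha$. We obtain
$$\sum_{|w|=k-1}|\langle B_wf_w,f_w\rangle|\le C\big(\sqrt{v_kY_k}+\sqrt{v_k\mu_k\ell_k}+\ell_k+\delta_k\mu_k\big)\le C(v_k\mu_k+E_k+\delta_k\mu_k).$$
By (13), (14) and (15), the sum in (10) is at most $C+C\sum_k2^k\delta_{k-1}<\infty$. ∎

## D Proof of Lemma 4.2

We use Theorem 2 of Bonami et al. (2020). It states that there is an absolute constant $c_1>0$ such that, for positive integers with $n_{l+1}/n_l\ge3$ and scalars $t_0,\dots,t_N$,
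$$\mathbb E\Big|\sum_{k=0}^Nt_k\prod_{l=1}^k(1+\cos n_lx)\Big|\ge c_1\sum_{k=0}^N|t_k|.\tag{16}$$

All functions below have period $2\pi/\delta_N$. Let $p_k(t)=1+\cos\delta_kt$, and set
$$u(t)=2^{-N/2}\sum_{|w|=N}e^{is_wt}=e^{it}\prod_{k=1}^N\frac{1+e^{i\delta_kt}}{\sqrt2},\qquad\tilde u(t)=2^{-N/2}\sum_{|w|=N}F^\star(c_w)e^{is_wt}.$$
The quantity inside the absolute value in the lemma is $\mathbb E\,[b(u\overline{\tilde u}-\tilde u\overline u)]$. By (3),
$$\tilde u\,\overline u=\sum_{k=1}^N(-1)^k\delta_k\frac{1+e^{i\delta_kt}}2\prod_{l\ne k}p_l.$$
That quantity therefore equals $i\,\mathbb E(bI)$, where
$$I=\sum_{k=1}^N(-1)^kp_k'\prod_{l\ne k}p_l.$$

Let $\Pi_k=\prod_{l=k}^Np_l$ and $\Pi_{N+1}=1$, and put $Z=\sum_{k=1}^N(-1)^k(\Pi_k-\Pi_{k+1})$. Every product of distinct $p_l$ has mean one, so $\mathbb E\,Z=0$. By (16), with $n_l=\delta_{N+1-l}/\delta_N$, we have $\mathbb E|Z|\ge2c_1N$.

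Choose a smooth real $\beta$ with $|\beta|\le1$ and $\mathbb E(\beta Z)\ge c_1N$. Let $b$ be the mean-zero primitive of $(\beta-\mathbb E\beta)/2$. Then $|b'|\le1$ and $|\mathbb E(bZ')|\ge c_1N/2$.

It remains to compare $I$ with $Z'$. If a trigonometric polynomial $f$ has no frequencies in $(-\lambda,\lambda)$, then
$$|\mathbb E(bf)|\le C\lambda^{-1}\mathbb E|f|.\tag{17}$$
Indeed, we may replace $b$ by $b-K*b$, where $K$ is a probability density with Fourier support in $[-\lambda,\lambda]$ and first absolute moment $C/\lambda$. Now
$$I-Z'=\sum_{k=1}^N(-1)^k\Big[p_k'\,\Pi_{k+1}\Big(\prod_{l<k}p_l-1\Big)-(p_k-1)\Pi_{k+1}'\Big].$$
The first term in the bracket has mean absolute value at most $2\delta_k$, and all its frequencies have modulus at least $\delta_{k-1}/2$. For the second term, the corresponding bounds are $2\delta_{k+1}$ and $\delta_k/2$. By (17),
$$|\mathbb E(b(I-Z'))|\le C\sum_{k\ge0}\delta_{k+1}/\delta_k\le C.\qquad∎$$

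## E Proof of Lemma 4.3

On the support of $\omega_\xi$, the metric differs from the Euclidean metric by $O(R^{-1/2})$. Direct differentiation gives
$$\|(R^{-2}\Delta+|\xi|^2)\omega_\xi\|\le CR^{-1/2}.$$
If $\eta$ is Lipschitz, the spectral theorem yields $\|(T_{\eta_j}-\eta(|\xi|^2))\omega_\xi\|\le CR^{-1/2}$. For continuous $\eta$, this norm tends to zero, by uniform approximation with Lipschitz functions.

Since $|b|\le P$ and $|b'|\le1$, we have $\|X\omega_\xi\|+\|X^*\omega_{\xi'}\|\le CP$. Thus, up to the stated error,
$$\langle[T_{\eta_j},X]\omega_\xi,\omega_{\xi'}\rangle=\langle X\omega_\xi,T_{\eta_j}\omega_{\xi'}\rangle-\langle T_{\eta_j}\omega_\xi,X^*\omega_{\xi'}\rangle$$
equals $(\eta(|\xi'|^2)-\eta(|\xi|^2))\langle X\omega_\xi,\omega_{\xi'}\rangle$. Moreover,
$$\|X\omega_\xi-i\xi_\nu b(Ry_1)\omega_\xi\|\le CPR^{-1/2}.$$

Finally, for any bounded $P$-periodic function $f$, one integration by parts gives
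$$\int\chi_0(z)^2f(R^{1/2}z_1)\,dz=\mathbb E f+O(P\|f\|_\infty R^{-1/2}).$$
Taking $f(t)=e^{-i\sigma t}$ and $f(t)=b(t)e^{-i\sigma t}$ proves the two formulas. ∎

## F Proof of Corollary 4.5

Choose a smooth function $\theta_0$ that equals $0$ on $[0,\frac32]$, equals $\pi/2$ on $[3,\infty)$, and has positive derivative in between. For small $\varepsilon>0$, the function $\theta=\theta_0+\varepsilon\eta^\star$ is strictly increasing on $[\frac32,3]$. Let $g=\cos\theta$. Then
$$h(\lambda)=\sin\theta(\lambda)\,\cos\theta(\lambda/2).$$
We will use Duhamel's inequality $\|[e^{itA},B]\|\le|t|\,\|[A,B]\|$ for self-adjoint $A$.

*The circle.* By Theorem 3.2 and (1), the function $\theta(\xi^2)$ has finite $\mathcal C$-seminorm. By Duhamel's inequality and the Leibniz rule, so do $g(\xi^2)$ and $h(\xi^2)$. For $X=b\,d/dx$ with $\|X\|_{C^1}\le1$, Proposition 3.1 therefore bounds $[T_{g_J},X]$ and $[T_{h_j},X]$ uniformly.

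Choose $\chi\in C_c^\infty((0,\infty))$ equal to one on the support of $h$. Then
$$[T_{h_j},X]=[T_{h_j},X]T_{\chi_j}+T_{h_j}[T_{\chi_j},X].$$
Bounded overlap of the supports gives $\sum_j\|T_{\chi_j}f\|^2\le C\|f\|^2$.

For the second term, we use the theorem of Coifman and Meyer (1978): if $P$ has symbol in $S^1_{1,0}$, then $\|[P,b]\|\le C\|b\|_{C^1}$, uniformly over bounded sets of symbols. Apply it to $P=\sum_j\pm T_{\chi_j}D$, noting that $T_{\chi_j}=0$ for large positive $j$. Using (9) and averaging over the signs gives $\sum_j\|[T_{\chi_j},X]f\|^2\le C\|f\|^2$.

Hence $\|[\mathcal W_J,X]\|\le C$. The argument of Appendix A, applied to finite truncations of $\mathcal W_J$, gives the bound for diffeomorphisms.

*Dimension $d\ge2$.* Now take $\chi\in C_c^\infty((\frac32,3))$ equal to one on the support of $\eta^\star$. On the support of $\chi$ we have $h=\sin\theta<1$. Choose $\varphi\in C_c^\infty(\mathbb R)$ equal to $\arcsin$ on $h(\operatorname{supp}\chi)$. Then
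$$\varepsilon\eta^\star=\chi\cdot(\varphi\circ h)-\chi\theta_0.$$
Smooth band-pass filters are stable, by (7). Fourier inversion and Duhamel's inequality give $\|[\varphi(T_{h_j}),X]\|\le C\|[T_{h_j},X]\|$. Consequently,
$$\|[T_{\eta^\star_j},X]\|\le C\|[T_{h_j},X]\|+C\|X\|_{C^1}.$$
The result follows by taking $X$ from Theorem 4.1. ∎

## G Proof of Lemma 5.2

**Step 1: almost commuting contractions.** Let $Y_1,\dots,Y_m$ be self-adjoint contractions with $\|[Y_i,Y_l]\|\le\delta$. Let $C_1,\dots,C_m$ be operators on another Hilbert space, with $\|\sum_i\sigma_iC_i\|\le\Gamma$ for all $\sigma\in[-1,1]^m$. We claim that
$$\Big\|\sum_iC_i\otimes Y_i\Big\|\le\Gamma\min\{m,\ 2+Cm^2\delta\}.\tag{18}$$
The first bound is the triangle inequality. For the second, we use the standard device of sequential quantum measurements. Put
$$M_l^\pm=(\tfrac12\pm\tfrac14Y_l)^{1/2},\qquad M_\sigma=M_m^{\sigma_m}\cdots M_1^{\sigma_1}\quad\text{for }\sigma\in\{\pm1\}^m.$$
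Then $\sum_\sigma M_\sigma^*M_\sigma$ is the identity. The maps $\Phi_l(Y)=\sum_\pm M_l^\pm YM_l^\pm$ are contractions, and
$$\widetilde Y_i:=2\sum_\sigma\sigma_iM_\sigma^*M_\sigma=\Phi_1\circ\cdots\circ\Phi_{i-1}(Y_i).$$

The power series of the square root gives $\|[M_l^\pm,Y_i]\|\le C\delta$. Hence $\|\Phi_l(Y_i)-Y_i\|\le C\delta$, and so $\|\widetilde Y_i-Y_i\|\le Cm\delta$. Finally,
$$\sum_iC_i\otimes\widetilde Y_i=2\sum_\sigma\Big(\sum_i\sigma_iC_i\Big)\otimes M_\sigma^*M_\sigma$$
is a compression of a block-diagonal operator of norm at most $2\Gamma$. This proves (18).

**Step 2: transference.** Let $G(\xi)=\int_{-S}^Sk(s)e^{is\xi}\,ds$ with $k$ integrable, and let $1\le T\le S\le R/4$ be powers of two. We claim that
$$\|[G(H),B]\|\le CT\|G\|_\infty+C\|G\|_{\mathcal C}\min\Big\{\frac ST,\ 1+\frac{S^3\log^2R}{T^4}\Big\}.\tag{19}$$

Let $\mathbf B(t)=B(t)$ on $[-2S,2S]$, extended continuously by constants, and regard $\mathbf B$ as a multiplication operator on vector-valued functions of $t$. For a vector $f$, let $\mathbf f(t)=\mathbf 1_{[-2S,2S]}(t)e^{itH}f$. Then
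$$([G(D),\mathbf B]\mathbf f)(t)=e^{itH}[G(H),B]f\qquad\text{for }|t|\le S.$$
Thus $\|[G(H),B]\|\le\sqrt2\,\|[G(D),\mathbf B]\|$.

Divide $[-2S,2S]$ into $m=4S/T$ intervals $[t_{i-1},t_i]$ of length $T$, and put $Y_i=(B(t_i)-B(t_{i-1}))/T$. By (4), these are self-adjoint contractions with
$$\|[Y_i,Y_l]\|\le CST^{-2}\log^2R.$$
Let $b_i(t)=\int_{-\infty}^t\mathbf 1_{[t_{i-1},t_i]}$. The piecewise linear function $B(t_0)+\sum_ib_i(t)Y_i$ differs from $\mathbf B(t)$ by at most $2T$ in norm. Hence
$$\|[G(D),\mathbf B]\|\le4T\|G\|_\infty+\Big\|\sum_i[G(D),b_i]\otimes Y_i\Big\|.$$
For $\sigma\in[-1,1]^m$, the function $\sum_i\sigma_ib_i$ is bounded and 1-Lipschitz. So (18) applies with $\Gamma=\|G\|_{\mathcal C}$, and (19) follows.

**Step 3: decomposition of $F$.** Normalize so that $\|F\|_{\mathcal C}+\|F\|_\infty=1$. For real $\sigma$,
$$\|F(\cdot+\sigma)-F\|_\infty=\|[F(D),e^{i\sigma x}]\|\le2|\sigma|,$$
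so $F$ is 2-Lipschitz. Fix a Schwartz probability density $K$ with Fourier support in $[-1,1]$, and let $F^T=F*TK(T\,\cdot)$. The Fourier transform of $F^T$ is supported in $[-T,T]$, and
$$\|F^T\|_{\mathcal C}\le1,\qquad\|F-F^T\|_\infty\le C/T.$$

Set $T_0=1$. While $T_l<\log^8R$, let $T_{l+1}=2T_l$. After that, let $T_{l+1}$ be the largest power of two not exceeding $\min\{T_l^{5/4},R/4\}$. Stop when $T_L>R/8$. Each of the two stages takes $O(\log\log R)$ steps.

Apply (19) to $G=F^{T_{l+1}}-F^{T_l}$, with $T=T_l$ and $S=T_{l+1}$. In the first stage $S/T=2$. In the second, $S^3T^{-4}\log^2R\le T^{-1/4}\log^2R\le1$. In both cases $\|[G(H),B]\|\le C$. The same bound holds for $G=F^1$, by taking $S=T=1$. The remainder satisfies
$$\|[(F-F^{T_L})(H),B]\|\le C\|B\|/T_L\le C.$$
Summing the $L+2$ terms completes the proof. ∎

## H Proof of Lemma 5.3

The first two conditions in (4) follow from (S1) and (5), so we verify the third. Let each of $P,Q$ be a fixed element of $\Psi$ or an ambient coordinate function, and suppose that $[P,Q]=0$. Since $\hbar^{-1}[H,P]\in\Psi$, facts (S1) and (S3) give
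$$\|[P(t),Q]\|=\Big\|\int_0^t\big[[H,P](s),Q\big]\,ds\Big\|\le C\hbar^2|t|,\qquad|t|\le R.\tag{20}$$
Taking $Q=P$ proves the lemma for elements of $\Psi$.

Now let $\|b\|_{C^1}\le1$. We claim that every bounded operator $A$ on $L^2(\mathcal M)$ satisfies
$$\|[b,A]\|\le C\,\Gamma\log R+CR^{-3}\|A\|,\qquad\text{where }\Gamma=\max_i\|[x_i,A]\|.\tag{21}$$

First suppose that an operator $A'$ has Schwartz kernel supported in $\{|x-y|\le\rho\}$. Partition $\mathbb R^n$ into cubes of side $\rho$. Each cube interacts through $A'$ with boundedly many others, and $b$ varies by at most $C\rho$ on the part of $\mathcal M$ that they cover. Subtracting a constant from $b$ in each block gives
$$\|[b,A']\|\le C\rho\|A'\|.\tag{22}$$

Let $\theta(x)=\int k(\xi)e^{i\xi\cdot x}\,d\xi$ be smooth, supported in the unit ball of $\mathbb R^n$, and equal to one near zero. The operator
$$A_\rho=\int k(\xi)\,e^{i\xi\cdot x/\rho}Ae^{-i\xi\cdot x/\rho}\,d\xi$$
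has the kernel of $A$ multiplied by $\theta((x-y)/\rho)$. Thus $A_\rho=A$ once $\rho$ exceeds a constant depending on $\mathcal M$. Also $\|A_\rho\|\le C\|A\|$, and Duhamel's inequality gives $\|A_\rho-A\|\le C\Gamma/\rho$. By (22),
$$\|[b,A_{2\rho}-A_\rho]\|\le C\Gamma,\qquad\|[b,A_{R^{-3}}]\|\le CR^{-3}\|A\|.$$
Summing over $O(\log R)$ dyadic values of $\rho$ proves (21).

Apply (21) to $A=x_i(t)$ and use (20). This gives
$$\|[b(-t),x_i]\|=\|[b,x_i(t)]\|\le C\hbar^2(1+|t|)\log R.$$
A second application, with $A=b(-t)$, yields
$$\|[b(t),b]\|=\|[b,b(-t)]\|\le C\hbar^2(1+|t|)\log^2R.$$
Hence (4) holds for $B=cRb$ when $c$ is small enough. ∎
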